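# A SHORT PROOF THAT THE GRAPH FOURIER TRANSFORM CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral analyses can be transferred between large graphs only if similar graphs have similar Fourier transforms. Ruiz, Chamon and Ribeiro justified this by showing that the Graph Fourier Transform (GFT) converges to the Graphon Fourier Transform (WFT) when the limit signal is bandlimited and the limit graphon is non-derogatory. We prove their theorem by an induction whose step compares two Rayleigh quotients. The argument starts from the definition of the cut norm and needs no perturbation theorem, no operator norm convergence and no prior knowledge that the eigenvalues converge.

## 1. Introduction

A network is often analyzed at one size and used at another. The frequency content of a signal measured on a few hundred sensors, for instance, is expected to say something about the same phenomenon measured on many thousands. Graphons, the limits of dense graph sequences [3], make this expectation precise. Ruiz, Chamon and Ribeiro defined a Fourier transform for signals on a graphon and showed that it is the limit of the GFT [1, Theorem 1], [2, Theorem 1].

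The existing proofs pass through several general results. The one in [1] obtains convergence of the eigenvalues from cycle densities, as in [4]. It then converts cut norm convergence into operator norm convergence (see [5, Lemma E.6] and [6]) and applies a Davis–Kahan theorem [7] twice. Ghandehari, Janssen and Kalyaniwalla [8] extend the theorem to all graphons by projecting onto eigenspaces. They rely on eigenvalue convergence and on Szegedy's theorem on spectral truncations [9], which is proved by weak compactness; see also [10]. The shortest route we know from existing results combines the norm comparison of [5], Weyl's inequality and the Davis–Kahan theorem. The last two are combined in this way in [11].

In this paper we dispense with all three. We test the graph against the $j$th eigenfunction of the graphon, and the graphon against the $j$th eigenvector of the graph. The two resulting inequalities force these functions to align, and this gives Theorem 1. Apart from the spectral theorem, which is needed to define the WFT, we use only the Cauchy–Schwarz and Bessel inequalities.

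The ingredients are not new. Szegedy observed that eigenfunctions are bounded and can therefore be tested against the cut norm [9, Lemmas 1.4 and 1.10]. Our Rayleigh quotient bound is classical. Variational induction along the spectrum is also familiar, for example from the work of García Trillos and Slepčev on graph Laplacians [12]. Our contribution is to combine these so that the intermediate convergence theorems become unnecessary.

In Section 5, an example shows that two conventions left implicit in [1], on node labels and on eigenvector signs, are needed for the statement to be true.

## 2. Graphs, Graphons and the Cut Norm

A graph $G$ on $n$ nodes is described by a symmetric weight matrix $\mathbf S$, which serves as its shift operator. We take the weights in $[-1,1]$. This includes the range $[0,1]$ assumed in [2], and Appendix B allows arbitrary real weights.

A *kernel* is a bounded symmetric measurable function $U:[0,1]^2\to\mathbb R$, and a *graphon* is a kernel with values in $[0,1]$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. The kernel $W_G$ induced by $G$ equals $[\mathbf S]_{ab}$ on $I_a\times I_b$.

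The homomorphism density of a finite simple graph $F$ and the cut norm are
$$
t(F,U)=\int\prod_{ab\in E(F)}U(u_a,u_b)\prod_{a\in V(F)}du_a,
\qquad
\|U\|_\square=\sup_{A,B}\Big|\int_{A\times B}U\Big|,
$$
where $A,B\subseteq[0,1]$ are measurable. We set $t(F,G)=t(F,W_G)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2[0,1]$.

## 3. Signals and their Fourier Transforms

### 3.1. Limits of Graph Signals

A graph signal is a pair $(G,\mathbf x)$ with $\mathbf x\in\mathbb R^n$. A graphon signal is a pair $(W,X)$ with $X\in L^2[0,1]$. We write $X_{\mathbf x}$ for the step function equal to $[\mathbf x]_a$ on $I_a$.

**Definition 1 (Convergence of graph signals).** The $n$-node signals $(G_n,\mathbf x_n)$ converge to $(W,X)$ if $t(F,G_n)\to t(F,W)$ for every $F$ and there are permutations $\pi_n$ of the nodes such that $W_n=W_{\pi_n(G_n)}$ and $X_n=X_{\pi_n(\mathbf x_n)}$ satisfy
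$$
\|W_n-W\|_\square\to0,\qquad \|X_n-X\|\to0. \tag{1}
$$

This is the definition in [2, Definitions 1 and 2]. In [1], only the second limit in (1) appears in the definition. The first is obtained during the proof, by relabeling, and the two labelings are treated as the same. Section 5 shows that the theorem is false if they are allowed to differ.

### 3.2. Graph and Graphon Fourier Transforms

A kernel $U$ defines the compact self-adjoint operator $(T_Uf)(v)=\int_0^1U(u,v)f(u)\,du$. By the spectral theorem,
$$
T_Uf=\sum_{j\in\mathbb Z\setminus\{0\}}\sigma_j\langle f,\varphi_j\rangle\varphi_j,
\qquad
\sigma_1\ge\sigma_2\ge\dots\ge0\ge\dots\ge\sigma_{-2}\ge\sigma_{-1}, \tag{2}
$$
where $\sigma_j\to0$ as $|j|\to\infty$, and $|\sigma_j|\le\|U\|_\infty$. Finite lists of eigenvalues are padded with zeros. When $\sigma_j=0$ we allow $\varphi_j=0$, and the nonzero $\varphi_j$ are orthonormal. From now on, $T$, $\sigma_j$ and $\varphi_j$ belong to the limit graphon $W$ unless another kernel is named.

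**Definition 2 (WFT and bandlimited signals).** The WFT of $(W,X)$ is $[\hat X]_j=\langle X,\varphi_j\rangle$. For $c>0$, the signal is *$c$-bandlimited* if $X$ lies in the span of the $\varphi_j$ with $j$ in the finite set $C=\{j:|\sigma_j|\ge c\}$.

For a graph, write $\mathbf S=\sum_j\lambda_j\mathbf v_j\mathbf v_j^{\mathsf T}$ with orthonormal $\mathbf v_j$. The eigenvalues are indexed as in (2), and we set $\lambda_j=0$ and $\mathbf v_j=\mathbf 0$ at unused indices. The GFT of $(G,\mathbf x)$ is $[\hat{\mathbf x}]_j=\mathbf v_j^{\mathsf T}\mathbf x$.

Apply this to the relabeled signal $(\pi_n(G_n),\pi_n(\mathbf x_n))$, call its GFT $\hat{\mathbf x}_n$, and put $\sigma_{n,j}=\lambda_j/n$ and $\varphi_{n,j}=\sqrt n\,X_{\mathbf v_j}$. Since $\langle X_{\mathbf y},X_{\mathbf z}\rangle=\mathbf y^{\mathsf T}\mathbf z/n$, the nonzero $\varphi_{n,j}$ are orthonormal and
$$
W_n(u,v)=\sum_j\sigma_{n,j}\varphi_{n,j}(u)\varphi_{n,j}(v),
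\qquad
\frac{[\hat{\mathbf x}_n]_j}{\sqrt n}=\langle X_n,\varphi_{n,j}\rangle. \tag{3}
$$
Thus the pairs $(\sigma_{n,j},\varphi_{n,j})$ give a decomposition (2) of $T_n=T_{W_n}$.

## 4. Convergence of the GFT from Two Rayleigh Quotients

An eigenvector is determined at best up to sign, so convergence of Fourier coefficients always refers to a suitable choice of signs. We orient the eigenvectors of the graphs so that
$$
\langle\varphi_{n,j},\varphi_j\rangle\ge0. \tag{4}
$$
The eigenbases are otherwise arbitrary.

**Definition 3 (Non-derogatory graphons).** A graphon is *non-derogatory* if each of its nonzero eigenvalues is simple.

The condition in [1], that all the $\sigma_j$ be distinct, implies this one.

**Theorem 1 (GFT convergence).** *Let $(G_n,\mathbf x_n)$ converge to the $c$-bandlimited signal $(W,X)$, with $W$ non-derogatory. With the permutations $\pi_n$ of Definition 1 and the signs (4),*
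$$
\frac{[\hat{\mathbf x}_n]_j}{\sqrt n}\to[\hat X]_j\qquad\text{for every } j\in\mathbb Z\setminus\{0\}.
$$

The proof gives two further facts. First, the convergence holds in $\ell^2$, and not only coefficient by coefficient. Second, the band limit is not needed at indices with $\sigma_j\ne0$.

**Proof of Theorem 1.** We use two elementary estimates.

**Lemma 1.** *Let $U$ be a kernel with decomposition (2), and let $\|f\|=1$.*

*(a) For every $m\ge1$,*
$$
\langle T_Uf,f\rangle\le\sigma_m+\sum_{i=1}^{m-1}(\sigma_i-\sigma_m)\langle f,\varphi_i\rangle^2 .
$$

*(b) If $|U|\le1$ and $T_Uf=\sigma f$, then $\sigma^2|\langle T_Df,f\rangle|\le4\|D\|_\square$ for every kernel $D$.*

*Proof.* See Appendix A.

Part (b) will be used with $D=W_n-W$. It says that $T_n$ and $T$ have the same Rayleigh quotient, up to $o(1)$, at any unit eigenfunction of either operator whose eigenvalue stays away from zero.

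We claim that
$$
\|\varphi_{n,j}-\varphi_j\|\to0\qquad\text{whenever }\sigma_j\neq0. \tag{5}
$$
Negating all the kernels exchanges $j$ and $-j$, so we may assume $j\ge1$. We argue by induction on $j$. Let $\sigma_j>0$ and suppose that (5) holds for $1\le i<j$, which is vacuous when $j=1$. For these $i$, orthogonality shows that
$$
\langle\varphi_j,\varphi_{n,i}\rangle\to0,\qquad\langle\varphi_{n,j},\varphi_i\rangle\to0, \tag{6}
$$
since both are at most $\|\varphi_{n,i}-\varphi_i\|$ in absolute value.

First test the graph against $\varphi_j$. Part (b), followed by part (a) for $W_n$ with $m=j$ and by (6), gives
$$
\sigma_j=\langle T_n\varphi_j,\varphi_j\rangle+o(1)\le\sigma_{n,j}+o(1). \tag{7}
$$
In particular $\sigma_{n,j}\ge\sigma_j/2$ for large $n$, so part (b) also applies to $\varphi_{n,j}$.

Now test the graphon against $\varphi_{n,j}$. Part (b), followed by part (a) for $W$ with $m=j+1$ and by (6), gives
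$$
\sigma_{n,j}=\langle T\varphi_{n,j},\varphi_{n,j}\rangle+o(1)
\le\sigma_{j+1}+(\sigma_j-\sigma_{j+1})\langle\varphi_{n,j},\varphi_j\rangle^2+o(1). \tag{8}
$$
Together, (7) and (8) say that
$$
(\sigma_j-\sigma_{j+1})\big(1-\langle\varphi_{n,j},\varphi_j\rangle^2\big)\le o(1).
$$
Since $W$ is non-derogatory, $\sigma_j>\sigma_{j+1}$. By (4) it follows that $\langle\varphi_{n,j},\varphi_j\rangle\to1$, which proves (5).

By (1), (3) and (5), we have $[\hat{\mathbf x}_n]_j/\sqrt n\to[\hat X]_j$ whenever $\sigma_j\ne0$, and so for all $j\in C$. For $j\notin C$ we have $[\hat X]_j=0$, while Bessel's inequality gives
$$
\sum_{j\notin C}\frac{[\hat{\mathbf x}_n]_j^2}{n}
\le\|X_n\|^2-\sum_{j\in C}\frac{[\hat{\mathbf x}_n]_j^2}{n}
\longrightarrow\|X\|^2-\sum_{j\in C}[\hat X]_j^2=0.
$$
Hence the remaining coefficients converge as well. ∎

## 5. An Example on Labels and Signs

Consider the continuous graphon
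$$
W(u,v)=\frac12+\sum_{k\ge1}\Big(-\frac14\Big)^k\cos(k\pi u)\cos(k\pi v).
$$
Its eigenfunctions are $1$ and $\sqrt2\cos(k\pi u)$. Their eigenvalues $\frac12$ and $\frac12(-\frac14)^k$ are all distinct. In particular, $\varphi_{-1}=\sqrt2\cos(\pi u)$ and $\varphi_2=\sqrt2\cos(2\pi u)$.

Put $u_a=(a-\frac12)/n$. Give $G_n$ the weights $W(u_a,u_b)$, and let $[\mathbf x_n]_a=\cos(2\pi u_a)$. In this labeling, the induced kernels and signals converge uniformly to $W$ and to $\cos(2\pi u)$. Theorem 1 therefore gives
$$
[\hat{\mathbf x}_n]_{-1}/\sqrt n\to0,\qquad[\hat{\mathbf x}_n]_2/\sqrt n\to1/\sqrt2 .
$$
Negating $\mathbf v_2$ for odd $n$ destroys the second limit, so the signs must be chosen.

Now sort the entries of $\mathbf x_n$ in decreasing order. The $a$th entry becomes $\cos(\pi m/n)$ with $m\in\{a-1,a\}$. The sorted signals thus converge uniformly to the bandlimited signal $X(u)=\cos(\pi u)$, for which $[\hat X]_{-1}=1/\sqrt2$. Relabeling permutes the signal and the eigenvectors together, so it changes neither the GFT nor the homomorphism densities. The coefficient with index $-1$ still tends to $0$. The labeling under which the signals converge must therefore be tied to the graphon, as it is in (1).

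## 6. Conclusions

We have derived the convergence of the GFT to the WFT from one upper bound on Rayleigh quotients, used once for the graph and once for the graphon. Convergence of the nonzero eigenvalues, which earlier proofs establish first, is a by-product of (7) and (8). The proof of Theorem 1 is completed in Appendix A. Appendices B and C, on which it does not depend, adapt the induction to unbounded weights and to repeated eigenvalues.

## Appendix A. Proof of Lemma 1

(a) With $a_i=\langle f,\varphi_i\rangle$, equation (2) gives
$$
\langle T_Uf,f\rangle=\sigma_m\sum_i a_i^2+\sum_i(\sigma_i-\sigma_m)a_i^2 .
$$
The first term is at most $\sigma_m$, by Bessel's inequality and $\sigma_m\ge0$. In the second sum, only the terms with $1\le i<m$ can be positive.

(b) The function $g=\sigma f=T_Uf$ satisfies $|g|\le\int|f|\le1$ almost everywhere. Hence
$$
g=\int_0^1\big(\mathbb 1_{\{g>s\}}-\mathbb 1_{\{g<-s\}}\big)\,ds .
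$$
Substitute this for both copies of $g$ in $\sigma^2\langle T_Df,f\rangle=\iint D(u,v)g(u)g(v)\,du\,dv$. The result is an average of signed sums of four integrals of $D$ over product sets. Each of these integrals is at most $\|D\|_\square$ in absolute value. ∎

## Appendix B. Arbitrary Real Weights

The bound on the weights can be replaced by convergence of the density of the 4-cycle $C_4$, which is already part of Definition 1. The idea that weak limits can only shrink the spectrum, and that the spectrum detects any loss, appears in [13].

**Proposition 1.** *Theorem 1 holds for arbitrary real weights. It also remains true if the first limit in (1) is weakened to $\int_{A\times B}(W_n-W)\to0$ for each pair of measurable sets $A,B$.*

*Proof.* It suffices to prove (5). The density $t(C_4,U)$ is the squared $L^2$ norm of the kernel of $T_U^2$, so
$$
\sum_j\sigma_{n,j}^4\to\sum_j\sigma_j^4. \tag{9}
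$$
The $T_n$ are therefore uniformly bounded, and $\langle T_nf,g\rangle\to\langle Tf,g\rangle$ extends from indicator functions to all $f,g\in L^2$.

If $\sigma_j>0$, choose a unit vector $f_n$ in the fixed finite-dimensional space $\operatorname{span}(\varphi_1,\dots,\varphi_j)$ that is orthogonal to $\varphi_{n,1},\dots,\varphi_{n,j-1}$. Lemma 1(a) gives
$$
\sigma_{n,j}\ge\langle T_nf_n,f_n\rangle=\langle Tf_n,f_n\rangle+o(1)\ge\sigma_j+o(1).
$$
Negative eigenvalues are symmetric, so $\liminf_n\sigma_{n,j}^4\ge\sigma_j^4$ for every $j$. Fatou's lemma for the sum over $i\ne j$, together with (9), gives $\limsup_n\sigma_{n,j}^4\le\sigma_j^4$. Hence $\sigma_{n,j}\to\sigma_j$ for every $j$.

Now induct on $j\ge1$ as before. Lemma 1(a) for $W_n$ with $m=j+1$, together with (6), yields
$$
\sigma_j=\langle T_n\varphi_j,\varphi_j\rangle+o(1)\le\sigma_{j+1}+(\sigma_j-\sigma_{j+1})\langle\varphi_j,\varphi_{n,j}\rangle^2+o(1),
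$$
and (5) follows. ∎

## Appendix C. Repeated Eigenvalues

The induction of Section 4 also recovers the convergence of projections onto nonzero eigenspaces proved in [8, Theorem 3.7].

**Proposition 2.** *Assume (1), with weights in $[-1,1]$ and any graphon $W$. For each eigenvalue $\sigma\neq0$ of $T$,*
$$
\sum_{j:\sigma_j=\sigma}\langle X_n,\varphi_{n,j}\rangle\varphi_{n,j}\to\sum_{j:\sigma_j=\sigma}\langle X,\varphi_j\rangle\varphi_j\quad\text{in }L^2 .
$$

*Proof.* We may assume $\sigma>0$. We let the eigenbasis of $T$ depend on $n$. For each $j$ with $\sigma_j>0$ in turn, consider the unit $\sigma_j$-eigenfunctions of $T$ orthogonal to $\psi_{n,1},\dots,\psi_{n,j-1}$. Let $\psi_{n,j}$ be one that maximizes the inner product with $\varphi_{n,j}$. Then $\langle\varphi_{n,j},\psi_{n,j}\rangle\ge0$, and $\varphi_{n,j}$ is orthogonal to each $\psi_{n,i}$ with $i>j$ and $\sigma_i=\sigma_j$.

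Repeat (6)–(8) with $\psi_{n,i}$ in place of $\varphi_i$. In (8), replace $j+1$ by the first positive index $m$ with $\sigma_m<\sigma_j$. The additional terms, those with $j<i<m$, vanish. We obtain $\|\varphi_{n,j}-\psi_{n,j}\|\to0$. For every $n$, the $\psi_{n,j}$ with $\sigma_j=\sigma$ form an orthonormal basis of the $\sigma$-eigenspace of $T$, and the claim follows. ∎

## References

[1] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "The graphon Fourier transform," in *Proc. IEEE ICASSP*, 2020. arXiv:1910.10195.

[2] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon signal processing," *IEEE Trans. Signal Process.*, vol. 69, pp. 4961–4976, 2021.

[3] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

[4] C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi, "Convergent sequences of dense graphs II. Multiway cuts and statistical physics," *Ann. of Math.*, vol. 176, 2012.

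[5] S. Janson, *Graphons, Cut Norm and Distance, Couplings and Rearrangements*, NYJM Monographs, no. 4, 2013.

[6] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Reply to 'Comments on Graphon Signal Processing'," arXiv:2401.05326, 2024.

[7] A. Seelmann, "Notes on the sin 2Θ theorem," *Integral Equations Operator Theory*, vol. 79, 2014.

[8] M. Ghandehari, J. Janssen, and N. Kalyaniwalla, "A noncommutative approach to the graphon Fourier transform," *Appl. Comput. Harmon. Anal.*, vol. 61, 2022. arXiv:2109.08646.

[9] B. Szegedy, "Limits of kernel operators and the spectral regularity lemma," *European J. Combin.*, vol. 32, 2011. Lemma numbers follow arXiv:1003.5588.

[10] P. Diao, D. Guillot, A. Khare, and B. Rajaratnam, "Model-free consistency of graph partitioning," arXiv:1608.03860, 2016.

[11] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," arXiv:2006.03548, 2020.

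[12] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," arXiv:1508.01928, 2015.

[13] M. Doležal, J. Grebík, J. Hladký, I. Rocha, and V. Rozhoň, "Cut distance identifying graphon parameters over weak* limits," arXiv:1809.03797, 2018.
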